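# Uniformly Random Updates Eventually Balance Leaf-Oriented Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the leaf-oriented binary search tree, with no rebalancing, under the usual benchmark for concurrent dictionaries. Updates are independent and are applied one at a time. Each chooses a uniformly random key from $\{1,\dots,N\}$, inserts it with a fixed probability $p\in(0,1)$, and deletes it otherwise. We prove that, in the steady state, the height of the tree is $(1+o(1))\log_2 N$ with high probability. This is asymptotically the least possible height, although the tree performs no rotations and stores no balance information.

The steady state takes exponential time to reach. For a run of any length that starts from a randomly filled tree, we show that the expected search cost, averaged over the run, is $O(\log N)$. Our main tool is a small set of rules for comparing the exponentially small probabilities of different tree shapes.

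## 1 Introduction

Many concurrent dictionaries are leaf-oriented binary search trees (BSTs), because an update to such a tree changes only one child pointer. They are usually evaluated by filling a tree with random keys and then applying a random mixture of insertions, deletions and searches. Brown, Ellen and Ruppert [3] use this benchmark for their non-blocking chromatic tree. They remark that it cannot show the value of rebalancing, since trees that are never rebalanced are also balanced with high probability on such inputs. For insertions alone, this is classical. With deletions it requires proof, and experiments on node-oriented trees show that random deletions can make a tree worse [4, 8].

In this paper, we show that random updates eventually make a leaf-oriented tree almost perfectly balanced.

An internal node is removed only when one of the two key intervals below it loses its last key. The wait for this event is exponential in the length of the shorter interval, so nodes that split their intervals evenly live longest. However, every node is created at the bottom of the tree, and it becomes the root only by outliving all of its ancestors. An even split at the root might therefore be created too rarely for its long life to matter. Both effects are exponential, and most of our work consists of comparing them.

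### Our Contributions

All results assume independent updates on uniformly random keys, with a fixed insertion probability.

- We prove that the steady-state height is $(1+o(1))\log_2 N$ with high probability. Moreover, every node whose interval exceeds a suitable logarithmic length splits it almost in half (Theorem 1). In comparison, a BST built by random insertions has height about $2.99\log_2 n$ [6], and red-black trees guarantee about $2\log_2 n$.

- We prove that a randomly filled tree has $O(\log N)$ expected search cost, averaged over a run of any length. For runs longer than a fixed polynomial, its height at a random time is $O(\log N)$ with high probability (Theorem 2).

- We give a calculus in which statements about the long-run distribution become linear inequalities between interval lengths (Section 4). It needs neither reversibility nor a formula for that distribution.

## 2 Related Work

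Ellen et al. [7] and Natarajan and Mittal [15] gave non-blocking implementations of the unbalanced tree studied here. Brown, Ellen and Ruppert [3] added rebalancing and obtained height $O(c+\log n)$ on all inputs, where $c$ is the number of updates in progress. Their correctness proof, like that of [7], shows that a node stays on the search path for a key until it is removed. This property is also our starting point.

Hibbard [13] began the analysis of deletions in random node-oriented BSTs. Jonassen and Knuth [14] showed that mixing them with insertions is difficult to analyze even for three keys. Eppinger [8] found experimentally that long runs increase the path length under Hibbard's rule and decrease it under a symmetric rule. Culberson and Munro [5] analyzed the deterioration in a model where each deleted key is reinserted, and Culberson and Evans [4] studied weaker asymmetries. In those trees, deletions change the keys that direct searches. In a leaf-oriented tree, routing keys never change. We know of no earlier analysis of its long-run height under mixed updates.

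Aspnes and Ruppert [1] and Giakkoupis and Woelfel [11] bounded the depth of random BSTs when an adversary reorders concurrent insertions. They do not treat deletions, and we do not treat adversarial reordering. Brodal [2] studied trees that store no balance information but perform random rotations.

Keeping only the exponents of probabilities is standard in the theory of metastability [10]. The merging of intervals on widely separated time scales resembles the behaviour of the East model [9]. The local balance condition in Lemma 8 is the one that Gonnet's trees [12] enforce by rotations.

## 3 Trees and Random Updates

The dictionary's keys are stored in the leaves. Each internal node has a routing key, which we call its *cut*. A search goes left when its key is smaller than the cut. To insert an absent key $k$, we search to a leaf $k'$ and replace it by an internal node with cut $\max(k,k')$ and leaves $k$ and $k'$. To delete a key, we remove its leaf and replace the leaf's parent by the leaf's sibling. Inserting a present key or deleting an absent key has no effect. We omit sentinel nodes.

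Fix $p\in(0,1)$ and let $q=1-p$. Each key in $\{1,\dots,N\}$ is updated at the times of an independent Poisson process of rate one. Each update is an insertion with probability $p$ and a deletion otherwise. Thus, one unit of time contains about $N$ updates. The two workloads with updates in [3] have $p=1/2$ and $p=2/3$. The empty tree is reachable from every tree, so the process has a unique stationary distribution, the *steady state*. It is also the limiting distribution after $j$ updates as $j\to\infty$.

The *range* of a node is the interval of keys whose searches visit it. The *sides* of an internal node are the ranges of its children, and its *strength* is the length of its shorter side. A set of keys is *occupied* if one of them is in the dictionary, and *vacant* otherwise. Two properties follow directly from the update rules.

**T1:** An internal node is created with two leaves as children. It never gains an ancestor, its sides never shrink, and keys enter its two subtrees only by being inserted.

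**T2:** An internal node is removed exactly when one of its sides becomes vacant.

Except when analyzing the initial filling, we use the routing rule only through the fact that a new cut separates its two leaves. Hence, our arguments remain valid with left and right exchanged.

## 4 A Calculus of Costs

A *box* is an interval of $M$ keys. Consider the process on a box, killed when the box becomes vacant. Let $\Pi_t$ be its substochastic transition matrix on non-empty trees. A measure $\mu$ is *$W$-steady* if
$$\mu\Pi_t\le e^{t/W}\mu\qquad\text{for all }t\ge0 .$$
For any measure $\nu_0$, the *resolvent* $\int_0^\infty W^{-1}e^{-t/W}\nu_0\Pi_t\,dt$ is $W$-steady.

A *pattern* specifies the cuts and arrangement of a set of internal nodes that is closed under taking ancestors. We identify it with the set of trees that have it at the top. Its cuts divide the box into *cells*. Each cell is a side of one node of the pattern, its *owner*. By T2, a pattern persists until a cell becomes vacant. Until then, the subtree in each cell evolves as the process on that cell. We write $P[Q]$ for the pattern $P$ with a pattern $Q$ placed in a designated cell.

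A *scenario* is a sequence of $W$-steady probability measures on boxes with $M\to\infty$, such that
$$w=\lim M^{-1}\log_{1/q}W\in[2/5,\,1/2].$$
It is *full* if $w=1/2$. To avoid repeatedly choosing subsequences, we take all limits along a fixed non-principal ultrafilter.

Within a scenario, a set of trees or a pattern means a sequence of them. Lengths and positions are divided by $M$ and replaced by their limits, so the box has length one. Patterns have a bounded number of cells, all of positive length. The *cost* of a set $A$ and the *lifetime* of a pattern $P$ are
$$c(A)=\lim M^{-1}\log_q\mu(A),\qquad \tau(P)=\min\{w,\text{ length of the shortest cell of }P\}.$$
Costs are non-negative. A set of cost zero is *free*. If a free set is divided into $M^{O(1)}$ parts, then some part is free. We write $x_+=\max(x,0)$.

The following rules hold in every scenario. They are proved in Appendix A.

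**R1 (Refine):** Let $P$ have finite cost and a cell of length $L$, with $\tau(P)\ge 2L/5$. There is a scenario $\nu$ on that cell, with parameter $\min\{1/2,\tau(P)/L\}$, such that $c(P[Q])\le c(P)+L\,c_\nu(Q)$ for every pattern $Q$.

**R2 (Remove):** Let $J$ be a cell of $P$ with length $r$ and owner $u$. Let $K$, of length $L$, be the cell adjacent to $J$ across the cut of $u$.

- (a) If $u$ has a child in $P$, and $P'$ is obtained by splicing out $u$, then $c(P')\le c(P)+r-\tau(P')$.
- (b) If $P'$ is obtained by splicing out $u$ and then splitting the cell $J\cup K$ at any cut other than that of $u$, then $c(P')\le c(P)+r+L-\tau(P')$.

**R3 (Promote):** Suppose all trees in $A$ have an internal node with the same cut, at position $s\in(0,1)$, and the same range. Suppose this range omits length $x$ at the left end of the box, including at least one key, and length $x'\le w$ at the right end. If $R$ is the pattern consisting of a root at that cut, then
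$$c(R)\le c(A)+F-\tau(R),\qquad\text{where }F=x+\bigl(x'-\min\{s,1-s-x'\}\bigr)_+ .$$

Informally, an interval of length $r$ becomes vacant at rate $q^{rM}$, and the resulting pattern lasts for time $q^{-\tau M}$. If the rules lead from a set to something cheaper, then the original set has exponentially small probability.

## 5 Application: Bounding the Height

### 5.1 Long runs

**Theorem 1.** *Fix $p\in(0,1)$ and $\gamma,d>0$. There is a constant $B$ such that the following holds for all large $N$, every initial tree, and every $T\ge q^{-N/2}$. At a uniformly random time in $[0,T]$, with probability at least $1-N^{-d}$:*

1. *every node whose range has $M\ge B\ln N$ keys is internal and has strength at least $(1/2-\gamma)M$; and*
2. *the height is at most $(1+\gamma)\log_2N$.*

*In particular, both statements hold with this probability in the steady state.*

The steady-state dictionary has $(p+o(1))N$ keys with high probability, so the leading constant is optimal. Exponential time is needed for the first statement, since an off-centre root of linear strength in a randomly filled tree survives for exponential time.

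### 5.2 Runs of any length

A tree is *randomly filled* if each key is selected independently with probability $p$ and the selected keys are inserted in random order.

**Theorem 2.** *Fix $p\in(0,1)$ and $d>0$. There is a constant $B$ such that the following statements hold, for all large $N$, at a uniformly random time in $[0,T]$. Implied constants depend only on $p$ and $d$.*

1. *For every initial tree and $T\ge N^B$, the height is $O(\log N+N/\log T)$ with probability at least $1-N^{-d}$.*
2. *For a randomly filled initial tree and $T\ge N^B$, the height is $O(\log N)$ with probability at least $1-N^{-d}$.*
3. *For a randomly filled initial tree and every $T>0$, a search for any fixed key visits $O(\log N)$ nodes in expectation.*

### 5.3 Centring the root

Theorem 1 follows from a statement about the root of a box.

**Theorem 3.** *Fix $p\in(0,1)$ and $\gamma>0$. There is $\beta>0$ such that, for all large $M$ and every $q^{-M/2}$-steady probability measure on a box of $M$ keys, the root is an internal node of strength at least $(1/2-\gamma)M$ with probability at least $1-e^{-\beta M}$.*

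Here is the main idea. Let $\kappa$ be the greatest possible cost of an exactly central root. Start from a root near $1/2$ whose right child is near $3/4$. When the root is removed, we can create a node near $1/4$ in the vacated interval. We then centre the box between these two nodes and remove both of them. This produces a central root, using two smaller boxes whose lengths add up to one. It gives only $\kappa\le\kappa$.

We obtain a strict inequality, unless $\kappa=0$, by choosing an extremal scenario and adjusting the position of the child. Once $\kappa=0$, the same construction leads from a free off-centre root to a pattern of negative cost, which is impossible.

Appendix B proves Theorem 3. Appendices C and D prove Theorems 1 and 2.

## 6 Conclusion

Under independent, uniformly random updates, a leaf-oriented BST needs no rebalancing. From a random filling, its expected search cost is logarithmic over runs of every length, and its steady-state height is asymptotically optimal. This supports the concern raised in [3] that such workloads are a poor test of balanced trees.

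We assumed that updates are independent in the order in which they take effect. It would be interesting to allow a scheduler that sees the keys, as in [1, 11]. Our proof also gives no rate for the $o(1)$ term. For runs shorter than $N^B$, we bounded the expected search cost but not the height.

## References

1. J. Aspnes and E. Ruppert. Depth of a random binary search tree with concurrent insertions. In *Proc. DISC*, 2016.
2. G. S. Brodal. Bottom-up rebalancing binary search trees by flipping a coin. arXiv:2404.08287, 2024.
3. T. Brown, F. Ellen and E. Ruppert. A general technique for non-blocking trees. In *Proc. PPoPP*, 2014. Full version: arXiv:1712.06687.
4. J. Culberson and P. A. Evans. Asymmetry in binary search tree update algorithms. Technical report, University of Alberta, 1994.
5. J. Culberson and J. I. Munro. Analysis of the standard deletion algorithms in exact fit domain binary search trees. *Algorithmica*, 5, 1990.
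6. L. Devroye. A note on the height of binary search trees. *J. ACM*, 33(3), 1986.
7. F. Ellen, P. Fatourou, E. Ruppert and F. van Breugel. Non-blocking binary search trees. In *Proc. PODC*, 2010.
8. J. L. Eppinger. An empirical study of insertion and deletion in binary search trees. *Commun. ACM*, 26(9), 1983.
9. A. Faggionato, F. Martinelli, C. Roberto and C. Toninelli. Aging through hierarchical coalescence in the East model. *Commun. Math. Phys.*, 309, 2012.
10. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
11. G. Giakkoupis and P. Woelfel. An improved bound for random binary search trees with concurrent insertions. In *Proc. STACS*, 2018.
12. G. H. Gonnet. Balancing binary trees by internal path reduction. *Commun. ACM*, 26(12), 1983.
13. T. N. Hibbard. Some combinatorial properties of certain trees with applications to searching and sorting. *J. ACM*, 9(1), 1962.
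14. A. T. Jonassen and D. E. Knuth. A trivial algorithm whose analysis isn't. *J. Comput. Syst. Sci.*, 16(3), 1978.
15. A. Natarajan and N. Mittal. Fast concurrent lock-free binary search trees. In *Proc. PPoPP*, 2014.

## A Proof of the Rules

Let $M$ be large and $h=\sqrt M$. To *hold* a present key means to require that it receives no update for time $h$. This has probability $e^{-h}$. The contents of disjoint sets of keys evolve independently, which we use throughout.

**Lemma 4.** *Let $J$ be a set of at most $M$ keys, with any initial contents.*

1. *If $J$ is initially occupied and $t\le\max\{h,e^{-h}q^{-|J|}\}$, then it stays occupied until time $t$ with probability at least $e^{-2h}$.*
2. *$J$ is vacant at time $h$ with probability at least $q^{|J|}/2$. For $t\ge h$, it is vacant at some time in $[0,t]$ with probability at least $\min\{1,tq^{|J|}/h\}/8$.*

*Proof.* For the first claim, hold one key. This suffices if $t\le h$. Otherwise, each other key is absent at any given time after $h$ with probability at most $q+e^{-h}$. If they are all absent at some time in $[h,t]$, then either they are all absent at time $h$, or one is updated while the rest are absent. This has probability at most $(1+Mt)(q+e^{-h})^{|J|-2}\le1/2$.

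For the second claim, each key is absent at time $h$ with probability at least $q(1-e^{-h})$. Apply this in each of $\lfloor t/h\rfloor$ successive periods. ∎

The next lemma is a standard last-exit decomposition.

**Lemma 5.** *Let $\mu$ be $W$-steady and $2h\le U\le W$. Suppose that, from every tree in $A$, with probability at least $\rho$, the killed process is outside $A$ throughout $[2h,2U]$ and in $A'$ throughout $[U,2U]$. Then $\mu(A')\ge e^{-2}\lfloor U/(2h)\rfloor\rho\,\mu(A)$.*

*Proof.* Let $Q=e^{-2h/W}\Pi_{2h}$, and let $I_A$ denote restriction to $A$. Iterating $\mu\ge\mu I_AQ+\mu I_{A^c}Q$ gives
$$\mu\ge\sum_{i\ge1}\mu I_AQ\,(I_{A^c}Q)^{i-1}.$$
Each term with $2hi\in[U,2U]$ gives $A'$ mass at least $e^{-2}\rho\,\mu(A)$. ∎

**Lemma 6.** *Rules R1, R2 and R3 hold.*

*Proof.* For a pattern $P$ whose shortest cell has $m$ keys, let $U(P)=\frac12e^{-h}\min\{W,q^{-m}\}$. Then $U(P)=q^{-\tau(P)M+o(M)}$.

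**R1.** Suppose $P$ has $k$ cells, and $K$ is the designated one. Let $U=\min\{U(P),q^{-|K|/2}\}$ and $W'=U/M$. Let $\nu_0$ be the distribution of the subtree in $K$ under $\mu(\,\cdot\mid P)$. Let $\tilde\nu$ be its resolvent with parameter $W'$. By Lemma 4, $\tilde\nu$ has mass $e^{-O(h)}$. Normalizing it gives a scenario $\nu$ with the stated parameter.

By repeated use of Lemma 4, the other cells stay occupied until time $t$ with probability at least $e^{-2kh(1+t/U)}$. Given the initial tree, this event is independent of the process on $K$. Steadiness therefore gives, for all $t\geq 0$,
$$\mu(P[Q])\ge e^{-t/W}e^{-2kh(1+t/U)}\mu(P)\,\nu_0\Pi_t(Q)\ge e^{-2kh}e^{-t/(2W')}\mu(P)\,\nu_0\Pi_t(Q).$$
Multiply by $e^{-t/(2W')}/W'$ and integrate. The result is $2\mu(P[Q])\ge e^{-2kh}\mu(P)\tilde\nu(Q)$, as required.

**R2.** The sets $P$ and $P'$ are disjoint, because they specify different cuts at the place in the tree occupied by $u$.

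Start from any tree in $P$. Hold one key in every cell other than $J$, and require $J$ to be vacant at time $h$. This has probability at least $q^{rM+o(M)}$. By T2, it removes $u$ and no other node of $P$. In case (a), the tree is now in $P'$.

In case (b), also require every key of $K$ except the held one to be absent at time $h$. This contributes a factor $q^{LM+o(M)}$, and makes $J\cup K$ the range of a single leaf, with some key $k$. Let $s$ be the desired cut. If $k\ne s$, insert $s$ and delete $k$. Then insert $s-1$. These are the next updates in the box, and occur within time $h$, with probability $M^{-O(1)}$. They put the tree in $P'$.

In either case, all cells of $P'$ then stay occupied until time $2U(P')$ with probability $e^{-O(h)}$. Apply Lemma 5.

**R3.** Let $v$ be the given node. Hold a key in each side of $v$, and require the omitted interval on the left to be vacant at time $h$. This has probability at least $q^{xM+o(M)}$. Every ancestor whose cut is left of $v$ has its left side inside that interval, so it is removed. From now on, the tree is outside $A$ for as long as $v$ exists.

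Let $y=\min\{x',s,1-s-x'\}$, so $y\le\tau(R)$. Consider a further period of length $q^{-yM+o(M)}$, chosen between $h$ and $U(R)/2$ and short enough for Lemma 4. Require that $[0,s)$ and $[s,1-x')$ stay occupied, and that the omitted interval on the right is vacant at some moment. This has probability at least $q^{(x'-y)M+o(M)}$, and makes $v$ the root.

Finally, both sides of $v$ stay occupied until time $2U(R)$ with probability $e^{-O(h)}$. Since $F=x+x'-y$, Lemma 5 gives the rule. ∎

## B Centring the Root

In this appendix, a *root* is a pattern with one node. A root of strength $a$ is *cheap* if $a\ge1/3$ and its cost is at most $(a-w)_+$. Cheap roots in full scenarios are free.

### B.1 Splits that cost nothing

**Lemma 7.** *Consider any scenario.*

1. *Every free set has a free subset whose trees all have a node with the same cut and range, such that its position is in $[1/3,2/3]$ and its range omits length at most $1/3$ at each end.*
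2. *For any such subset and node, the root at that cut is cheap.*
3. *If, in addition, the scenario is full, the position is $1/2$, and the node is not the root, then both omitted lengths are $1/3$.*

*Proof.* From any tree, with probability $e^{-O(h)}$, the process survives to time $h$ and both halves of the middle third are then occupied for time $q^{-M/6+o(M)}$. During this period, the middle third contains a cut. By Lemma 5, the trees with no such cut have cost at least $1/6$.

Classify the remaining trees by the cut and range of the highest node whose cut is in the middle third. Its range contains the middle third. There are polynomially many classes, which proves the first claim.

By symmetry, assume the position is $s\le1/2$. If the node is the root, the second claim is immediate. If its range omits keys at only one end, then R3 or its mirror image applies with $F\le1/3\le s$. Otherwise,
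$$F=x+(2x'+s-1)_+\le\tfrac13+(s-\tfrac13)=s.$$
In both cases, the root costs at most $s-\min(s,w)=(s-w)_+$.

Under the hypotheses of the third claim, non-negativity of cost forces $F=1/2$. Hence, $x=x'=1/3$. ∎

By Lemma 7 and R1, any cell of length $L\le2\tau(P)$ can be split, at no additional cost, into two parts of length at least $L/3$. We call this a *free split*.

**Lemma 8.** *Suppose a free pattern consists of a root of strength $a\in[1/3,w]$ and a child that splits its longer side into lengths $l,r\ge(1-a)/3$. If $\max(l,r)>a$, then there is a cheap root of strength greater than $w$. In particular, $l,r\le a$ in a full scenario.*

*Proof.* Let the cells have lengths $a,l,r$ from left to right. It suffices to find a root of some strength $S$ whose cost is strictly less than $S-\min(S,w)$. Non-negativity then forces $S>w$.

If $r>a$, remove the root using R2(a). The new root has strength $S=\min(a+l,r)>a$ and cost at most $a-\min(S,w)$.

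Otherwise, $l>a\ge r$. The lifetime is $r\ge l/2$, so the middle cell has a free split into lengths $l',r'\ge l/3$. We promote the new node, and show that $F<S$.

If $a+l'\le1/2$, then R3 gives $F=a+(r-r')_+<a+l'=S$, because $r<l$. Otherwise, the mirror image of R3 gives
$$F=r+\bigl(a-\min\{l',r+r'\}\bigr)_+<r+r'=S,$$
because $a<l'+r'$ and $a<l/2+2l/3\le r+2r'$. ∎

### B.2 Moving a cut

Let $Z$ be the root whose left side has exactly $\lfloor M/2\rfloor$ keys. Write $\lambda=1/2-w$. The *price* of a scenario is $c(Z)-2\lambda$. Let $\kappa$ be the supremum of all prices.

Full scenarios exist, so $\kappa\ge0$. From any tree, we can vacate all keys but one and then create a central root as in R2(b). Hence, steadiness gives $\kappa\le1$. By R1, splitting a cell of length $L\le5\tau(P)/2$ at its centre adds at most
$$\kappa L+(L-2\tau(P))_+ \tag{1}$$
to the cost of $P$.

When a node is removed, we can create a new node in the vacated cell. To take over the adjacent cell, the new node must outlive the older nodes there. We now define the cost of doing so.

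Designate one end of a box of length $L$ as *near*. A *spine* is a pattern $v_1,\dots,v_k$ in which each node is the child of the previous one on the near side. Let $L_0=L$, let $L_j$ be the length of the near side of $v_j$, and let $d_j=L_{j-1}-L_j$. We require
$$L_{j-1}/3\le L_j\le2L_{j-1}/3\qquad\text{and}\qquad d_1\ge d_2\ge\dots\ge d_k .$$

For $\delta>0$, let $C(L,\delta)$ be the least number with the following property. For every full scenario $\nu$, either choice of near end, and every $\eta>0$, there is a spine, scaled to length $L$, with $L_k\le\eta$ and
$$L\,c_\nu(\text{spine})+\sum_j(d_j-L_j-\delta)_+\le C(L,\delta)+\eta .$$

**Lemma 9.** *In a full scenario, every cheap root extends to arbitrarily long free spines. Furthermore:*

1. *If $L\le9\delta$, then the displayed sum is at most $(L/3-\delta)_+$ for every spine. Hence, $C(L,\delta)\le(L/3-\delta)_+$.*
2. *$C(L,\delta)\le\kappa(2L-3\delta)_+$.*

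*Proof.* Apply R1 to the near side of the cheap root. This gives a full scenario, which has a cheap root and, by induction, a free spine of the required length. It remains to check $d_2\le d_1$. This is immediate if $d_1\ge L_1$, and follows from Lemma 8 otherwise.

For the first bound, the $j$th term is at most $(L_{j-1}/3-\delta)_+$. By induction on $k$, the sum is at most $(L-2L_1-\delta)_++(L_1/3-\delta)_+$. The bound is clear unless both terms are positive. In that case, their sum is at most $4L/9-2\delta\le L/3-\delta$.

For the second bound, $C(L,\delta)=0$ when $L\le3\delta$. Beginning a spine at the centre gives $C(L,\delta)\le\kappa L+C(L/2,\delta)$. If $L>3\delta$, halve the length until it is at most $3\delta$. The lengths that were halved add up to at most $2L-3\delta$. ∎

**Lemma 10.** *Let $P,u,J,K,r,L$ be as in R2, and let $0<\delta<r$. Obtain $P'$ by splicing out $u$ and splitting $J\cup K$ at a cut in $J$ at distance $\delta$ from that of $u$. If $\tau(P)\ge L/2$ and $\tau(P')\ge\min\{2L/3,(L+\delta)/2\}$, then*
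$$c(P')\le c(P)+r+C(L,\delta)-\tau(P').$$

*Proof.* Use R1 to place in $K$ a spine from the definition of $C$, with its near end at $u$. Use R2(b) to remove $u$ and create the new node below $v_k$. Call the result $Q_k$. This adds at most $r+L_k-\tau(Q_k)$ to the cost.

For $j=k,\dots,1$, use R2(a) to remove $v_j$ by vacating its far side. This gives a pattern $Q_{j-1}$ and adds at most $d_j-\tau(Q_{j-1})$. The last pattern is $Q_0=P'$.

For $j\ge1$, monotonicity of the $d_j$ gives $\tau(Q_j)=\min\{\tau(P'),d_j,L_j+\delta\}$. Also,
$$\min\{d_j,L_j+\delta\}\le\min\{2L/3,(L+\delta)/2\}\le\tau(P').$$
Thus, $d_j-\tau(Q_j)=(d_j-L_j-\delta)_+$. Add the inequalities and let $\eta\to0$. ∎

### B.3 Constructing a central root

Fix a scenario with a cheap root of strength $a=1/2-\varepsilon$, and assume its shorter side is on the left. This root costs at most $\lambda$. Let $P_m$ denote a pattern consisting of this root and a right child, with cell lengths $a,\ 1-a-m,\ m$.

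**Lemma 11.** *Suppose $c(P_m)\le\lambda+g$, where $m<a$ and $m\le1/3$. Suppose also that $m\ge1/4$ or $m\ge\max\{2/9,\,2(1-a)/5\}$. Then*
$$\mathrm{price}\le g+C(1-a-m,\,a-m)+\kappa(1-2m)-\varepsilon+\max\{2m-\tfrac12,\,1-4m\}. \tag{2}$$

*Proof.* Apply Lemma 10 to the root, with $J$ the left cell. Choose the new cut so that the two outer cells have exactly the same number of keys. The new cells have lengths $m,1-2m,m$, and their lifetime is $m$. The first hypothesis of Lemma 10 holds because $m\ge(1-a)/3$. The second holds because $m\ge1/4$ or $m\ge2(1-a)/5$. This step adds at most $a+C(1-a-m,a-m)-m$.

Next, split the middle cell at its centre, which is exactly the cut of $Z$. Since $m\ge2/9$, we can use (1). This adds at most $\kappa(1-2m)+(1-4m)_+$.

Finally, apply R2(a) to the right outer cell and then to the left outer cell. These steps add at most $(2m-1/2)_+$ and $m-w$, and leave $Z$. Summing, and using $a-w=\lambda-\varepsilon$, gives (2). ∎

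Applying R1 to the longer side of the cheap root gives a full scenario $\nu$. We use three ways to obtain a pattern $P_m$.

**M1:** Use a cheap root of $\nu$. If it splits the longer side into lengths $l,r$, from left to right, then $m=r$ and $g=0$.

**M2:** Use the centre. Then $l=r=m=(1-a)/2$ and $g=(1-a)\,\mathrm{price}(\nu)$.

**M3:** After M1 or M2, move the child to any $m<r$ with $1/4\le m\le(1-a)/2$. This increases $g$ by at most $r-m+C(l,r-m)$.

Here, M3 is Lemma 10 applied to the right cell. Its hypotheses hold because the old lifetime is at least $l/2$, and the new lifetime is $m\ge(1-a-m)/2$.

When $\varepsilon>0$, we can use M2 followed by M3 with $m=1/4$. Then (2) becomes
$$\mathrm{price}\le\kappa(1+\varepsilon)-\tfrac\varepsilon2+C\bigl(\tfrac14+\tfrac\varepsilon2,\tfrac\varepsilon2\bigr)+C\bigl(\tfrac14+\varepsilon,\tfrac14-\varepsilon\bigr). \tag{3}$$
By Lemma 9, the last term is zero when $\varepsilon\le1/8$.

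### B.4 The greatest price is zero

**Lemma 12.** *A scenario with no cheap root of strength at least $3/8$ has price at most $\kappa/2$.*

*Proof.* Take a cheap root. Its strength satisfies $1/3\le a<3/8<w$, so it is free. Apply M1. By Lemma 8, $l,r\le a$, and hence $r\ge1-2a>1/4$.

**Case 1:** $l\le9(r-1/4)$. Apply M3 with $m=1/4$. Lemma 9 gives
$$g\le\max\{r-\tfrac14,\tfrac l3\}\le\tfrac a3\qquad\text{and}\qquad C(\tfrac34-a,\,a-\tfrac14)\le\tfrac12-\tfrac{4a}3 .$$
These bounds add up to $\varepsilon$. By (2), the price is at most $\kappa/2$.

**Case 2:** $l>9(r-1/4)$. Then $r<1/4+a/9<1/3$, and $9(a-r)>8a-9/4\ge a\ge l$. Use (2) with $m=r$ and $g=0$, together with Lemma 9. The price is at most
$$\tfrac\kappa2+(r-l)+(\tfrac l3-a+r)_+=\tfrac\kappa2+\max\bigl\{2r+a-1,\ \tfrac13(8r-a-2)\bigr\}.$$
Both expressions in the maximum are negative, since $r<1/4+a/9$ and $a<3/8$. ∎

**Lemma 13.** $\kappa=0$.

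*Proof.* To derive a contradiction, suppose $\kappa>0$. Call $a\in[3/8,1/2]$ *extremal* if some scenario of price $\kappa$ has a cheap root of strength $a$.

The set of extremal values is non-empty and closed. To see this, consider scenarios whose prices tend to $\kappa$. By Lemma 12, all but finitely many have cheap roots of strength at least $3/8$. Pass to a subsequence on which these strengths and the parameters $w$ converge. From the $j$th scenario, select a term with $M\ge j$ whose normalized parameter, root strength, root cost and cost of $Z$ are within $1/j$ of their limits. The selected terms form a scenario of price $\kappa$, with a cheap root of the limiting strength.

Let $a=1/2-\varepsilon$ be the *least* extremal value, and fix a corresponding scenario. Then $0\le\varepsilon\le1/8$.

**Case 1:** $\varepsilon\ge1/10$. Apply Lemma 10 to the cheap root, with $J$ its longer side, to move it to the centre. This gives
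$$c(Z)\le\lambda+(1-a)+C(a,\varepsilon)-w=2\lambda+\varepsilon+C(a,\varepsilon).$$
By Lemma 9, $\kappa\le\max\{\varepsilon,a/3\}<1/6$.

Let $L=1/4+\varepsilon/2$ and $\delta=\varepsilon/2$, so $L\le6\delta$. We claim that $C(L,\delta)\le L/12$. Consider any full scenario.

- If its price is at most $\kappa/2$, begin the spine at the centre and continue with a free spine. Since $L/2\le3\delta$, the total is at most $\kappa L/2\le L/12$.
- Otherwise, Lemmas 12 and 9 give free spines with $3L/8\le L_1\le5L/8$. The total is at most $(L-2L_1-\delta)_++(L_1/3-\delta)_+$. The first term is at most $L/12$, and vanishes for $L_1\ge L/2$. The second is at most $L/24$, and vanishes for $L_1\le L/2$.

This proves the claim. Since $L/12\le\varepsilon/4$, inequality (3) gives $\kappa\le\kappa(1+\varepsilon)-\varepsilon/4<\kappa$, a contradiction.

**Case 2:** $\varepsilon<1/10$, so $a>2/5$. For every $m\le(1-a)/2$, we have $1-a-m\le3(a-m)$. Hence, the term $C(1-a-m,a-m)$ in (2) is zero.

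Let $\nu$ be the scenario on the longer side. Using M2 in (2) gives $\kappa\le(1-a)\,\mathrm{price}(\nu)+a\kappa$. Thus, $\nu$ also has price $\kappa$. By Lemma 12 and the minimality of $a$, it has a cheap root of strength at least $a$. Using this root in M1 gives
$$l,r\ge a(1-a)=\tfrac14-\varepsilon^2 .$$
In particular, $r\ge\max\{2/9,\,2(1-a)/5\}$.

**Subcase 2a:** $r\le l$. Take $m=r$ and $g=0$. We have $2r-1/2\le\varepsilon$ and $1-4r\le4\varepsilon^2\le\varepsilon$. So, (2) gives $\kappa\le\kappa(1-2r)<\kappa$.

**Subcase 2b:** $r>l\ge1/4$. Apply M3 with $m=l$. Since $2l-1/2-\varepsilon=l-r$, inequality (2) and Lemma 9 give
$$\kappa\le C(l,r-l)+\kappa(1-2l)<2\kappa l+\kappa(1-2l)=\kappa .$$

**Subcase 2c:** $l<1/4$. Then $\varepsilon>0$ and $\varepsilon<r-1/4\le\varepsilon+\varepsilon^2$. Apply M3 with $m=1/4$. By Lemma 9, $g\le\varepsilon+\varepsilon^2+\kappa(1/2-3\varepsilon)$. So, (2) gives $\kappa\le\varepsilon^2+\kappa(1-3\varepsilon)$, or $\kappa\le\varepsilon/3$.

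On the other hand, (3) and Lemma 9 give
$$\kappa\le\kappa(1+\varepsilon)-\tfrac\varepsilon2+\kappa(\tfrac12-\tfrac\varepsilon2).$$
Hence, $\kappa\ge\varepsilon/(1+\varepsilon)>\varepsilon/3$.

Every subcase yields a contradiction. ∎

*Proof of Theorem 3.* By Lemmas 13 and 9, $C(L,\delta)=0$ for all $\delta>0$. In a full scenario, (3) now says that a cheap root with $\varepsilon>0$ forces $c(Z)\le-\varepsilon/2$. Therefore, every cheap root in a full scenario has strength $1/2$.

If the theorem is false, then there is a full scenario in which the trees without an internal root of strength at least $(1/2-\gamma)M$ form a free set. Apply Lemma 7 to this set. The resulting node has position $1/2$, so it is not the root. Its range therefore omits length $1/3$ at each end.

The parent of this node has position $1/3$ or $2/3$, and a larger range. Pass to a free subset in which the parent's cut and range are fixed. The second claim of Lemma 7 gives a cheap root of strength $1/3$, a contradiction. ∎

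## C Bounding the Height in Long Runs

Theorem 3 is too weak to control all subtrees with logarithmic ranges. We handle them separately.

**Lemma 14.** *Fix $B,\gamma>0$. For every initial tree and $t\ge\ln N$, the probability that the tree at time $t$ has a subtree with at most $B\ln N$ keys in its range and height greater than $\gamma\ln N$ is $N^{-\omega(1)}$, uniformly in $t$ and the initial tree.*

*Proof.* Consider a longest path in such a subtree. Each internal node on it has one side that the path does not enter. These sides are disjoint, so at least half of them have at most $A=2B/\gamma$ keys. Let $k=\lfloor\gamma\ln N/7\rfloor$. Choose $3k+1$ such nodes $v_1,\dots,v_{3k+1}$, from top to bottom, with corresponding sides $S_i$.

There are $e^{O(\log N)}$ arrangements of cuts in each interval of length at most $B\ln N$. Thus, there are $N^{O(1)}$ possible sequences $(S_i)$. Fix one, and let $D=\sqrt k$.

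Suppose $v_{k+1}$ existed at time $t-D$. By T1 and T2, each of $S_1,\dots,S_k$ is occupied throughout $[t-D,t]$. After each unit of time, each of these sets is vacant with conditional probability at least $(q(1-1/e))^A$. So, this event has probability $e^{-\Omega(kD)}$.

Otherwise, $v_{k+1},\dots,v_{3k+1}$ were created at increasing times $b_i\in(t-D,t]$. For $i=k+1,k+3,\dots,3k-1$, consider the subtree of $v_i$ that contains $v_{i+1}$. At time $b_i$, it is a single leaf. It contains a key of $S_{i+1}$ at time $b_{i+1}$, and a key of $S_{i+2}$ at time $b_{i+2}$. By T1, some key of $S_{i+1}\cup S_{i+2}$ is inserted during $(b_i,b_{i+2}]$.

This gives $k$ insertions, in a prescribed order, into prescribed sets of size at most $2A$. The probability is at most $(2AD)^k/k!$. Both bounds are $e^{-\Omega(k\log k)}$, so a union bound completes the proof. ∎

*Proof of Theorem 1.* We may assume $\gamma\le1/10$. Call a node *central* if it is internal and each side contains at least a $1/2-\gamma$ fraction of its range.

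Fix an interval $I$ with $M$ keys, where $M$ is large, and let $W=q^{-M/2}$. Say that $I$ is *guarded* if it is the range of a node, and each ancestor whose cut is an end of $I$ has at least $2M/3$ keys in its side away from $I$. There are at most two such ancestors.

An *epoch* begins whenever $I$ is guarded and no epoch is in progress. It ends when $I$ becomes vacant or one of those ancestors is removed. During an epoch, the subtree on $I$ evolves as the process on the box $I$.

By Lemma 4, each epoch lasts longer than $W$ with conditional probability at least $e^{-6\sqrt M}$. Thus, the expected number of epochs that meet any given period of length $W$ is at most $1+e^{6\sqrt M}$.

Apply Theorem 3 to the normalized resolvent of any single tree on $I$. Starting from that tree, the killed process spends expected time at most $eWe^{-\beta M}$ in $[0,W]$ with a non-central root. Now cover $[0,T]$ by at most $2T/W$ periods of length $W$, and use the strong Markov property. The expected fraction of $[0,T]$ during which $I$ is guarded and its node is not central is at most
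$$2e\,(1+e^{6\sqrt M})\,e^{-\beta M}\le e^{-\beta M/2}.$$

If some node with range at least $B\ln N$ is not central, choose a highest one. Its ancestors are central, so its range is guarded, because $(1/2-\gamma)/(1/2+\gamma)\ge2/3$. For large $B$, summing over the at most $N^2$ intervals proves the first statement with failure probability $N^{-d}/2$.

When the first statement holds, each path has at most $1+\log_{1/(1/2+\gamma)}N$ nodes with range at least $B\ln N$. By Lemma 14, the rest of each path has length at most $\gamma\ln N$, except with probability $N^{-\omega(1)}$. Times before $\ln N$ form a negligible fraction of $[0,T]$. Running the argument with a sufficiently small $\gamma$ proves the second statement.

The claim about the steady state follows by drawing the initial tree from that distribution. ∎

## D Runs of Any Length

**Lemma 15.** *Let $m$ be large and $T\ge q^{-5m}$. For every initial tree, at a uniformly random time in $[0,T]$, the probability that some internal node has range at least $30m$ and strength less than $m/2$ is at most $N^{O(1)}q^{m/3}$.*

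*Proof.* Let $\mu$ be the distribution of the tree at an independent exponential time of mean $T$, restricted to non-empty trees. It is $T$-steady. On non-empty trees, the distribution at a uniform time is at most $e\mu$. We use Lemma 4 on sets of at most $5m$ keys, and Lemma 5 with $h=\sqrt{5m}$ and $A'$ the set of all non-empty trees. Call a node *strong* if its strength is at least $m$. We exclude three events.

**A leaf has range at least $10m$.** Then some interval of $4m$ keys is vacant. This has probability at most $N\bigl(h/T+(q+e^{-h})^{4m}\bigr)$.

**A strong node $v$ has an ancestor $u$ with a side $J$ shorter than $m/2$.** Let $A$ be this event, with $J$ and both cuts fixed. The range of $v$ is disjoint from $J$. With probability at least $q^{m/2+o(m)}$, the interval $J$ is vacant at time $h$, while $v$ survives for time $q^{-m+o(m)}$. By time $h$, either $u$ has been removed or its side has grown. Since $v$ gains no ancestors, the tree cannot return to $A$ while $v$ exists. Lemma 5 gives $\mu(A)\le q^{m/2-o(m)}$.

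**Neither event above occurs, but some subtree with range at least $30m$ has no strong node.** Take a maximal such subtree, with range $I$. Every proper ancestor of its root is strong or has a strong descendant, so it has strength at least $m/2$.

Starting at the root of this subtree, follow longer sides until the range is smaller than $10m$. Each side that we pass without entering is shorter than $m$, and these sides have total length at least $20m$. By symmetry, assume those on the left have total length at least $10m$. They partition a prefix of $I$.

Group the first few of these sides into an interval $J_1$ of length $b\in[m,2m)$. Group the next few into an interval $J_2$ of length $r\in[m,2m)$. Let $v$ be the node that owns the next one. Its right side has length at least $9m$. Let $A$ be the set of such trees, with $I,b,r$ fixed. From any tree in $A$, require the following sequence of events.

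1. Hold a key in each side of $v$, in the last side making up $J_1$, and in the left side of the ancestor whose cut is the left end of $I$, if there is one. Make $J_2$ vacant at time $h$. This has probability at least $q^{r+o(m)}$. The left side of $v$ now contains $J_2$, so $v$ is strong.

2. For time $q^{-m/2+o(m)}$, keep these two sides of $v$ and that ancestor's left side occupied, while $J_1$ becomes vacant at some moment. This has probability at least $q^{b-m/2+o(m)}$. Both sides of $v$ now have length at least $b+r$.

3. Keep $v$ alive for time $q^{-(b+r)+o(m)}$. This has probability $e^{-O(h)}$.

While $v$ is alive and strong, the tree is outside $A$. Lemma 5 gives
$$\mu(A)\le q^{(b+r)-r-(b-m/2)-o(m)}=q^{m/2-o(m)}.$$

There are $N^{O(1)}$ choices of parameters in all. If none of the three events occurs, then every node with range at least $30m$ is strong or has a strong descendant. Hence, its strength is at least $m/2$. ∎

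*Proof of Theorem 2.* We may assume $d\ge1$. Let $m_1=\lfloor\frac15\log_{1/q}T\rfloor$. Apply Lemma 15 to every integer $m$ between $B_0\ln N$ and $\min(m_1,N)$, where $B_0$ is a large constant. Choose $B$ so that this interval is non-empty when $T\ge N^B$.

With probability at least $1-N^{-d}/2$, every internal node with range of length $R\ge31B_0\ln N$ then has strength at least $\frac12\min\{\lfloor R/30\rfloor,m_1\}$. Consequently,
$$\text{every subtree with range of length }R\text{ has height }O(\log N+R/\log T). \tag{4}$$
This proves the first statement.

Now suppose the initial tree is randomly filled. Its routing keys are exactly its keys other than the minimum. During the filling, the search path for $x$ grows only when at most one earlier key lies between $x$ and the inserted key. For the $i$th nearest selected key on one side of $x$, this condition has probability at most $2/i$. These conditions are independent on each side, because successive relative ranks in a random permutation are independent. By a Chernoff bound, the initial height is $O(\log N)$, except with probability $N^{-d-1}$. By T1, the same bound holds forever for the depths of surviving initial internal nodes.

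At every time, keys are present independently with probability $p$. As in Lemma 4, the probability that some interval of $\ell$ keys is ever vacant during $[0,T]$ is at most $N(1+T\ell)q^{\ell-1}$. Choose $\ell=\Theta(\log(N+T))$ to make this at most $N^{-d-1}$. Outside this event, every initial node of strength at least $\ell$ survives the run.

Divide the key range into blocks of five consecutive intervals of length $\ell$, ignoring any incomplete block. Call a block *good* if the first three keys inserted in it lie in its first, third and fifth intervals. Blocks are good independently, each with probability bounded below by a positive constant. In a good block, the middle one of these three keys is the cut of an initial node of strength at least $\ell$.

The surviving initial internal nodes are closed under taking ancestors, so they divide the key range into cells. Outside the vacancy event above, no cell contains a good block. Thus, the cell containing a fixed key has expected length $O(\ell)$. Also, all cells have length $O(\ell\log N)$, except with probability $O(N^{-d-1})$.

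If $T\ge N^B$, then $\ell=O(\log T)$. By (4), the subtree in every cell has height $O(\log N)$. This proves the second statement. Since the height never exceeds $N$, it also proves the third statement for these values of $T$.

If $T<N^B$, then $\ell=O(\log N)$. The number of nodes that a search visits within a cell is at most the length of that cell, whose expectation is $O(\log N)$. This completes the proof of the third statement. ∎
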